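# Sharp Thresholds for Random Vectors in Q-state Binary Weights Associative Memories with Fixed Q

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagota, Narasimhan and Regan showed that, for fixed $Q$, their $Q$-state Inverted Neural Network is saturated by $O(\log n)$ random vectors of length $n$, and so retains $O(n\log n)$ bits about them. We determine how far these bounds can be improved. Fix $Q$, store $c\ln n$ independent uniform vectors, and let $n\to\infty$. For $Q\ge3$ we find four explicit sharp thresholds $c_1<c_2<c_3<c_4$. Below $c_1$, the stored vectors are the only $Q$-state vectors that are fixed points. Below $c_2$, every fixed point with almost $n$ active neurons is close to a stored vector. Below $c_3$, a polynomial-time algorithm recovers the stored vectors from the weights outside $o(n)$ coordinates; above $c_3$ the stored information falls to $o(n)$ bits. Saturation occurs only at $c_4>2c_3$. The last two thresholds also hold for $Q=2$, where the largest stored information is $(2+o(1))\,n\log_2n$ bits.

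**Key words:** Associative Memories, Binary Weights, Storage Capacity, Spurious Fixed Points, Intersecting Families.

## 1 Introduction

Jagota, Narasimhan and Regan [10] studied a $Q$-state version of the Inverted Neural Network (INN) in which every stored vector is a fixed point. Stability therefore places no limit on its capacity, and other measures are needed. We use the following two.

**Definition 1** *The* stored information *of $m$ random vectors is the entropy, in bits, of the collection of fixed points of the network that stores them.*

**Definition 2** *A $Q$-state vector is* spurious *if it is a fixed point but was not stored. Storage is* perfect *if there is no spurious vector. The network is* saturated *if every $Q$-state vector is a fixed point.*

For fixed $Q$ and vectors of length $n$, the model has $2^{\Theta(n^2)}$ distinct collections of fixed points [10, Theorem 7]. Yet $O(\log n)$ random vectors saturate it [10, Proposition 10], so their stored information is $O(n\log n)$. No matching lower bound is given in [10]. That paper also asks whether recoding blocks of bits as $Q$-state symbols postpones saturation. We determine the leading constants in both bounds, and answer the recoding question for every fixed block length.

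**Relationship to Earlier Work.** The same weight pattern underlies the clique networks of Gripon and Berrou [7]. The rigorous analyses in [8, 9] concern sparse vectors, with $n$ logarithmic in $Q$. For fixed $Q$ the situation is different: only logarithmically many vectors are stored, and any two overlap in a constant fraction of their coordinates.

Our analysis of spurious vectors is a form of the Erdős–Ko–Rado problem for random families, introduced by Balogh, Bohman and Mubayi [2]. The closest result we know is that of Gauy, Hàn and Oliveira [6]. For random families of equal-sized sets, of size linear in the ground set, they locate the density at which the largest intersecting subfamilies become approximately stars. Lemma 11 below is an analogue for a product measure. It uses the Kleitman–Winston method [12] and Friedgut's stability argument [4]. Perfect storage requires an exact statement, and its threshold is governed by sets of atypical size.

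The recovery algorithm uses eigenvectors to find planted independent sets, as do Alon and Kahale [1]. It enumerates the 0/1 vectors in a subspace, as do Slawski, Hein and Lutsik [15]. The corresponding factorization problem for sparse matrices is studied in [3].

**Overview of Results.** With $c\ln n$ stored vectors, the behavior changes at the following values of $c$.

| $Q$ | $c_1$: perfect storage ends | $c_2$: approximate storage ends | $c_3$: recovery ends | $c_4$: saturation |
|---|---|---|---|---|
| 2 | – | – | 2.89 | 6.95 |
| 3 | 3.51 | 5.73 | 7.40 | 16.98 |
| 4 | 6.95 | 11.77 | 13.90 | 30.99 |
| 8 | 35.72 | 55.81 | 59.91 | 127.00 |

Between $c_2$ and $c_3$ there are exponentially many fixed points, with almost $n$ active neurons, that resemble no stored vector. Nevertheless, almost all of the stored information can be read from the weights. Between $c_3$ and $c_4$ the network is unsaturated but has lost almost all of that information.

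Section 2 defines the model and the constants. Sections 3 to 5 state the results and give the short proofs. The longer proofs are in Section 6.

## 2 The Associative Memory Model

There are $Qn$ neurons $(\sigma,i)$, with $0\le\sigma<Q$ and $1\le i\le n$. Those with the same $i$ form *column* $i$. A vector $x$ is represented by activating the neurons $(x_i,i)$.

Suppose that $X^1,\dots,X^m$ are stored. The *trace* of a neuron is

$$A_{\sigma,i}=\{\mu\in[m]:X^\mu_i=\sigma\}.$$

Storage rule (5) of [10] gives two distinct neurons weight $0$ if their traces meet, and weight $-1$ otherwise. In the second case we call them *neighbors*. The threshold is $0$, so the fixed points are the maximal independent sets of the neighbor graph. Distinct graphs have distinct collections of fixed points [10, Fact 1]. Hence the stored information equals the entropy $H$ of the weight matrix.

Each column is a clique of the neighbor graph, which gives the following.

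**Fact 1** *A fixed point has at most one active neuron per column. A vector $x$ is a fixed point if and only if the traces $A_{x_i,i}$ intersect pairwise.*

Throughout, $Q$ and $c>0$ are fixed, $m=c\ln n+O(1)$, and the stored vectors are independent and uniform. The abbreviation *whp* means with probability tending to one as $n\to\infty$. Constants may depend on $Q$ and $c$. Put

$$p=\frac1Q,\qquad q=1-p,\qquad L=\ln\frac1q,$$

$$D(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}q,\qquad \varphi(x)=xL+(1-x)D(p/q).$$

For $Q\ge3$, the convex function $D(x)-xL$ is negative at $p$ and positive at $1$. Let $\beta_1$ be its unique zero in $(p,1)$. The thresholds are

$$c_1=\frac1{\beta_1L},\qquad c_2=\frac1{\varphi(p)},\qquad c_3=\frac1{pL},\qquad c_4=\frac{2}{-\ln(1-p^2)},$$

the first two being used only for $Q\ge3$.

**Lemma 1** *Let $Q\ge3$ and $\beta_0=p+2p^2$. Then $\varphi$ is strictly increasing, $\varphi(\beta_0)\le1/c_1$, and $D(x)>D(p(1-x))$ for $\beta_0\le x\le1$. Moreover, $c_1<c_2<c_3<c_4/2$.*

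Let $\pi$ be the measure on subsets of $[m]$ that includes each element independently with probability $p$. Traces have law $\pi$, and different columns are independent. We call the family of $s$-element sets *layer* $s$, and write $w_s$ for its measure. We use the standard estimates

$$\frac{e^{-mD(s/m)}}{m+1}\le w_s\le e^{-mD(s/m)}, \tag{1}$$

together with the corresponding Chernoff tail bounds.

## 3 Spurious Fixed Points

**Theorem 2** *Let $Q\ge3$. If $c<c_1$, storage is perfect whp. If $c>c_1$, then whp there is a spurious vector at Hamming distance one from a stored vector.*

Perfect storage concerns states that represent $Q$-state vectors. The network can also have fixed points that leave some columns empty. The next result includes those that leave few columns empty.

**Theorem 3** *Let $Q\ge3$.*

*(i) Suppose $c<c_2$. For some $\delta>0$, whp every spurious vector is within distance $n^{1-\delta}$ of a stored vector. Also, for every $\gamma>0$ there is $\eta>0$ such that whp every fixed point with at least $(1-\eta)n$ active neurons has all but $\gamma n$ of them in one stored vector.*

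*(ii) Suppose $c>c_2$. Then whp there are $Q^{n-o(n)}$ fixed points, each with $n-o(n)$ active neurons, of which at most $(p+o(1))n$ belong to any one stored vector.*

Both theorems need $Q\ge3$. For $Q=2$, consider the coordinatewise majority of $X^1,X^2,X^3$. Each of its traces contains two of the elements $1,2,3$, so it is a fixed point. Whp it is at linear distance from every stored vector. Recoding removes this obstruction without adding neurons.

**Corollary 4** *Recode uniform binary vectors of even length $n$ as $4$-state vectors of length $n/2$. The network still has $2n$ neurons, and whp it stores $c\ln n+O(1)$ vectors perfectly for every $c<2/\ln(4/3)$.*

**Proof:** For $Q=4$ we have $D(1/2)=L/2$. Thus $\beta_1=1/2$ and $c_1=2/\ln(4/3)$. ■

This constant equals $c_4$ for $Q=2$. To first order, the recoded network stores perfectly as many vectors as it takes to saturate the original one.

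## 4 Stored Information

**Theorem 5** *Let $Q\ge2$ and $c<c_3$. There are $\delta>0$ and a polynomial-time algorithm which, given $m$ and the weights, outputs $m$ vectors. Whp, after reordering, they agree with the stored vectors outside a set of at most $n^{1-\delta}$ columns. Consequently $H=(1-o(1))\,mn\log_2Q$.*

The exponent of the running time depends on $Q$ and $c$. Above $c_3$, no amount of computation helps.

**Theorem 6** *Let $Q\ge2$ and $c>c_3$. For some $\delta>0$ we have $H=O(n^{1-\delta})$, uniformly over all $m\ge c\ln n$. At $m=c\ln n+O(1)$, any vector computed from the weights agrees whp with each stored vector in at most $(p+o(1))n$ coordinates.*

**Proof:** Mark a column if one of its neurons has a neighbor in another column, and let $Z$ be the number of marked columns. Choose $\eta>0$ with $c(p-\eta)L>1$. A set $A$ is disjoint from an independent trace with probability $q^{|A|}$. Hence, for some $\theta>0$,

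$$\mathbb EZ\le Qn\left(e^{-mD(p-\eta)}+Qn\,q^{(p-\eta)m}\right)=O(ne^{-\theta m}).$$

The positions and contents of the marked columns determine all the weights. Therefore

$$H\le\log_2(n+1)+(\log_2n+m\log_2Q)\,\mathbb EZ,$$

which proves the first claim.

For small $\delta>0$, whp $Z\le n^{1-\delta}$. At $m=c\ln n+O(1)$, only $\exp(O(n^{1-\delta}\ln n))$ weight matrices satisfy this bound. By Hoeffding's inequality, a given vector agrees with some stored vector in more than $pn+n^{1-\delta/3}$ coordinates with probability at most $m\exp(-2n^{1-2\delta/3})$. A union bound over the possible outputs proves the second claim. ■

**Corollary 7** *For fixed $Q\ge2$, the maximum of the stored information over all $m$ is*

$$(1+o(1))\,\frac{Q\ln Q}{\ln(Q/(Q-1))}\;n\log_2n .$$

**Proof:** Combine Theorems 5 and 6 with $H\le mn\log_2Q$, and let $c$ approach $c_3$ from each side. ■

## 5 Saturation Analysis

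The leading constant in Proposition 10 of [10] cannot be improved.

**Proposition 8** *Let $Q\ge2$. Whp the network is saturated if $c>c_4$, and unsaturated if $c<c_4$.*

**Proof:** The first statement is [10, Proposition 10]. For the second, put $s=\lfloor pm/(1+p)\rfloor$, and let $\rho$ be the probability that two uniform $s$-sets are disjoint. By Stirling's formula,

$$w_s^2\rho=\frac{m!}{s!\,s!\,(m-2s)!}(pq)^{2s}q^{2(m-2s)}\ge(1-p^2)^m\,m^{-O(1)} .$$

So $n^2w_s^2\rho\to\infty$, and in particular $nw_s\to\infty$. Whp at least $nw_s/2$ of the neurons $(0,i)$ have traces in layer $s$. Condition on which neurons these are. The events that two of their traces are disjoint are then pairwise independent, each with probability $\rho$. By Chebyshev's inequality one of them occurs whp, and then the zero vector is not a fixed point. ■

For large $Q$ we have $c_4\sim2Q^2$. Thus recoding with a fixed block length $k$ postpones saturation by a factor of order $4^k$.

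## 6 Proofs

We use four published results. For a function $f$ on subsets of $[m]$, let $f_j$ be its degree-$j$ part in the Fourier expansion with respect to $\pi$. Let $\chi_\mu$ be the indicator of the *star* $\mathcal S_\mu=\{A:\mu\in A\}$.

**Fact 2 (hypercontractivity [14, Chapter 10])** *For fixed $p,r\in(0,1)$ there is $u\in(1,2)$ such that $\sum_jr^{2j}\|f_j\|_2^2\le\|f\|_u^2$ for all $m$ and $f$.*

**Fact 3 (biased FKN theorem [5, 11])** *For fixed $p$ and every $\varepsilon>0$ there is $\eta>0$, independent of $m$, with the following property. If $f$ is 0/1-valued and $\sum_{j\ge2}\|f_j\|_2^2\le\eta$, then outside a family of measure $\varepsilon$ it equals one of $0$, $1$, $\chi_\mu$, $1-\chi_\mu$.*

**Fact 4 ([13])** *For $s\le m/2$, the disjointness graph on layer $s$ has eigenvalues $(-1)^j\binom{m-s-j}{s-j}$, for $0\le j\le s$. The eigenspaces for $j=0,1$ together are spanned by the $m$ functions $\chi_\mu$.*

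**Fact 5 (matrix Bernstein inequality [16])** *Let $z_1,\dots,z_\ell$ be independent and identically distributed vectors in dimension $d$. Suppose $\|z_i\|^2\le R$, and that $\Sigma=\mathbb Ez_iz_i^*$ has norm at most $2$. For $0<t\le1$,*

$$\Pr\Big[\big\|\ell^{-1}\textstyle\sum_iz_iz_i^*-\Sigma\big\|>t\Big]\le2d\,e^{-\ell t^2/(6R)}.$$

Below, $\theta$ denotes a positive constant that may decrease from one occurrence to the next.

### 6.1 Proofs of Section 2

**Proof of Lemma 1.** The inequality $D(x)\le(x-p)^2/(pq)$ gives $D(p/q)\le(p/q)^3<p<L$. So $\varphi$ is strictly increasing.

The function $D(x)-D(p(1-x))$ is negative at $p$. It is convex, since its second derivative is $q/(x(1-x)(q+px))$. Put $x_0=p(1-\beta_0)$ and $\beta_*=\varphi(\beta_0)/L$. For the two remaining assertions about $\beta_0$, it therefore suffices to check that

$$D(\beta_0)>D(x_0)\quad\text{and}\quad D(\beta_*)\le\beta_*L .$$

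For $Q=3,4$ the values are as follows.

| $Q$ | $D(\beta_0)$ | $D(x_0)$ | $\beta_*$ | $D(\beta_*)$ | $\beta_*L$ |
|---|---|---|---|---|---|
| 3 | 0.104 | 0.089 | 0.620 | 0.171 | 0.251 |
| 4 | 0.038 | 0.026 | 0.413 | 0.063 | 0.119 |

Let $Q\ge5$. Taylor's theorem gives $D(y)=(y-p)^2/(2\xi(1-\xi))$ for some $\xi$ between $p$ and $y$. All arguments used here are below $1/2$. Hence

$$\frac{D(\beta_0)}{D(x_0)}\ge\frac{4(1-x_0)}{(1+2p)^3}\ge\frac{3.2}{1.4^3}>1 .$$

Also $D(p/q)\le p^3/(2q^3)\le p^3$, so $\beta_0\le\beta_*\le p+3p^2$. It follows that

$$D(\beta_*)\le\frac{9p^3}{2q}\le7p^3\le\beta_0p\le\beta_*L .$$

Finally, $pL<\varphi(p)<\varphi(\beta_0)\le1/c_1$ gives $c_1<c_2<c_3$. The inequality $q^p<1-p^2$ gives $c_3<c_4/2$. ■

### 6.2 Proofs of Section 3

Let $Q\ge3$. Until the proofs of the converse statements, assume $c<c_2$. We first choose some constants.

* If $c\ge c_1$, choose $\beta>p$ with $\varphi(\beta)<1/c$.
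* If $c<c_1$, take $\beta=\beta_0$, which has the same property. In this case also choose $\beta_+\in(\beta_1,1]$ with $\beta_+L<1/c$ and either $\beta_+=1$ or $D(\beta_+)>1/c$. This is possible because $D(x)>xL$ for $x>\beta_1$.

Fix $\delta>0$ such that $\varphi(\beta)$, and $\beta_+L$ when it is defined, are less than $(1-3\delta)/c$. Put $\tau=n^{-1+\delta}$.

Write $\mathcal N(A)$ for the family of sets disjoint from $A$. The *closure* of a family $\mathcal G$ is

$$\operatorname{cl}(\mathcal G)=\{A:\pi(\mathcal N(A)\setminus\mathcal G)<\tau\}.$$

Given $A$, form a random set $B\in\mathcal N(A)$ by including each element outside $A$ independently with probability $p/q$. Put $Tf(A)=\mathbb Ef(B)$. On one coordinate, this operator is self-adjoint with respect to $\pi$ and has eigenvalues $1$ and $\lambda=-p/q\in(-1,0)$. Thus $Tf=\sum_j\lambda^jf_j$.

**Lemma 9** *Uniformly over $\mathcal G$ and over $A\in\operatorname{cl}(\mathcal G)$ with $|A|\le\beta m$, we have $T1_{\mathcal G}(A)=1-o(1)$.*

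**Proof:** Consider the logarithm of the likelihood ratio between the law of $B$ and $\pi$, evaluated at $B$. It has variance $O(m)$ and mean $m\varphi(|A|/m)\le(1-3\delta)\ln n+O(1)$. So the ratio is at most $n^{1-2\delta}$ with probability $1-O(1/m)$. Hence $\Pr[B\notin\mathcal G]\le O(1/m)+n^{1-2\delta}\tau=o(1)$. ■

**Lemma 10** *There is $\kappa>0$ such that, for large $n$ and every $\mathcal G$,*

$$\pi(\operatorname{cl}(\mathcal G))\le4\pi(\mathcal G)^{1+\kappa}+n^{-\theta}.$$

*If $c<c_1$, the last term can be replaced by $n^{-\theta}(\pi(\mathcal G)+1/n)$.*

**Proof:** By Lemma 9, Markov's inequality and Fact 2, the members of the closure of size at most $\beta m$ have measure at most

$$4\|T1_{\mathcal G}\|_2^2\le4\pi(\mathcal G)^{1+\kappa}.$$

All larger sets together have measure at most $n^{-\theta}$. This proves the first bound.

Now let $c<c_1$. Sets of size above $\beta_+m$ have measure at most $n^{-1-\theta}$. It remains to consider a layer $s$ with $x=s/m\in(\beta_0,\beta_+]$.

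Choose $A$ uniformly from this layer, and choose $B$ from $\pi$ conditioned on $\mathcal N(A)$. We have $\tau/\pi(\mathcal N(A))=\tau q^{-s}=o(1)$. Fix a small $\eta>0$. For each $A\in\operatorname{cl}(\mathcal G)$, with probability at least $1/2$ both of the following hold:

$$B\in\mathcal G,\qquad \big||B|/m-p(1-x)\big|\le\eta .$$

By symmetry, $B$ is uniform on its layer once its size is given. Consequently

$$\frac{\pi(\operatorname{cl}(\mathcal G)\cap\text{layer }s)}{2w_s}\le\frac{\pi(\mathcal G)}{\min w_{s'}},$$

where the minimum is over the $s'$ with $|s'/m-p(1-x)|\le\eta$.

By Lemma 1 and compactness, $D(x)-D(p(1-x))$ is bounded below by a positive constant on $[\beta_0,1]$. For small $\eta$, estimate (1) therefore gives $w_s/\min w_{s'}\le n^{-\theta}$, uniformly in $s$. Sum over the $O(\ln n)$ layers. ■

The next two proofs use the following *selection procedure*, in the manner of [12]. Start with $\mathcal G=\emptyset$ and scan a list of sets. Whenever the current set $A$ is outside $\operatorname{cl}(\mathcal G)$, select it and add $\mathcal N(A)$ to $\mathcal G$.

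Each selection increases $\pi(\mathcal G)$ by at least $\tau$. At the end, at most $\pi(\mathcal G)/\tau$ sets have been selected, they determine $\mathcal G$, and every unselected set lies in $\operatorname{cl}(\mathcal G)$. To bound a probability, we sum over the possible sets $J$ of selected indices. For each fixed $J$ we condition only on the sets indexed by $J$, so the others remain independent with law $\pi$.

**Lemma 11** *For every $\gamma>0$ there is $p'<p$ such that the following holds for large $n$ and $n/2\le n'\le n$. The probability that $n'$ independent $\pi$-random sets intersect pairwise, while every $\mu\in[m]$ is missing from at least $\gamma n$ of them, is at most $(p')^{n'}$.*

**Proof:** Apply the selection procedure. Then $|J|\le n^{1-\delta}$, so there are $e^{o(n)}$ choices of $J$. Since the sets intersect pairwise, every unselected set lies in

$$\mathcal C=\operatorname{cl}(\mathcal G)\setminus\mathcal G .$$

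Let $f=1_{\mathcal C}$ and $\alpha=\pi(\mathcal C)$. Lemma 9 and $\pi(|A|>\beta m)=o(1)$ give $\langle f,Tf\rangle=o(1)$. Since $\lambda^j\ge\lambda^3$ for $j\ge2$,

$$\langle f,Tf\rangle\ge\frac{\alpha(\alpha-p)}q+(\lambda^3-\lambda)\sum_{j\ge2}\|f_j\|_2^2. \tag{2}$$

Choose $\varepsilon>0$ with $2\varepsilon^{\gamma/2}\le p/2$, and then a sufficiently small $\eta>0$.

If $\alpha\le p-\eta$, the unselected sets all lie in $\mathcal C$ with probability at most $(p-\eta)^{n'-o(n)}$.

Otherwise, (2) shows that $\alpha\le p+o(1)$ and that the Fourier weight above degree one is $O(\eta)+o(1)$. Apply Fact 3. As $\alpha$ is close to $p\in(0,1/2)$, the approximating function must be some $\chi_\mu$, and we obtain $\pi(\mathcal C\setminus\mathcal S_\mu)\le\varepsilon$. At least $\gamma n/2$ unselected sets must lie in $\mathcal C\setminus\mathcal S_\mu$. This has probability at most $2^n\varepsilon^{\gamma n/2}\le(p/2)^n$.

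Summing over $J$ proves the lemma. ■

Let $\psi_k$ be the probability that each of $k$ random sets meets each of $n-k$ further random sets, all being independent with law $\pi$.

**Lemma 12** *There are constants $C,\kappa',\delta'>0$ such that, for large $n$,*

$$\psi_k\le\big(C(k/n)^{1+\kappa'}\big)^k\qquad\text{for }k_0\le k\le n/2 .$$

*Here $k_0=1$ if $c<c_1$, and $k_0=n^{1-\delta'}$ otherwise.*

**Proof:** Put $z=k/n$ and $g=4z\ln(1/z)$. Apply the selection procedure to the first $k$ sets.

The other $n-k$ sets must avoid $\mathcal G$. If $\pi(\mathcal G)>g$, they do so with probability at most $e^{-gn/2}=z^{2k}$.

If $\pi(\mathcal G)\le g$, then $|J|\le g/\tau\le kn^{-\delta/2}$. In this case Lemma 10 gives

$$\pi(\operatorname{cl}(\mathcal G))\le C_0z^{1+2\kappa'}$$

for suitable $C_0\ge1$ and $0<\kappa'<1/2$. Indeed, for $c<c_1$ we use $1/n\le z$ and $n^{-\theta}\le z^\theta$. For $c\ge c_1$ we take $\delta'=\theta/2$, so that $n^{-\theta}\le z^2$. The logarithmic factor in $g$ is absorbed by decreasing $\kappa'$.

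There are at most $2^k$ choices of $J$. Hence

$$\psi_k\le z^{2k}+(2C_0)^kz^{(1+2\kappa')(1-n^{-\delta/2})k},$$

which gives the result. ■

**Proof of Theorem 2 for $c<c_1$, and of Theorem 3(i).** Given $\gamma>0$, consider the choices of one neuron from each of $n'\ge(1-\eta)n$ columns. For a given set of columns there are $Q^{n'}$ choices, and each has independent traces. There are $\sum_{j\le\eta n}\binom nj$ sets of columns.

By Lemma 11, the expected number of pairwise intersecting choices having at least $\gamma n$ neurons outside every stored vector is at most

$$(p'/p)^{n/2}\sum_{j\le\eta n}\binom nj .$$

This tends to zero when $\eta$ is small, which proves the second assertion of Theorem 3(i). In particular, whp every spurious vector is within distance $\gamma n$ of a stored vector.

Next fix $\mu$, condition on $X^\mu$, and let $x$ be at distance $k$ from $X^\mu$. With $\mu$ deleted, the traces of $x$ are independent $\pi$-random subsets of an $(m-1)$-element set. The $k$ traces in the columns where $x$ differs from $X^\mu$ do not contain $\mu$. If $x$ is a fixed point, each must therefore meet the other $n-k$ traces inside this smaller ground set.

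Lemma 12 applies there, since $m-1=c\ln n+O(1)$. For $k_0\le k\le n/2$, the expected number of fixed vectors at distance $k$ from some stored vector is thus at most

$$m\binom nk(Q-1)^k\psi_k\le m\big(C'(k/n)^{\kappa'}\big)^k .$$

Choose $\gamma\le1/2$ with $C'\gamma^{\kappa'}\le1/2$, and sum over $k_0\le k\le\gamma n$. The terms with $k\le\sqrt n$ contribute $O(mn^{-\kappa'/2})$, and the others contribute $O(m2^{-\sqrt n})$.

So whp every spurious vector is at distance less than $k_0$ from a stored vector. This proves the first assertion of Theorem 3(i). When $c<c_1$ we have $k_0=1$, and there is no spurious vector. ■

**Proof of Theorem 2 for $c>c_1$.** Choose $x\in(p,1)$ with $D(x)<1/c<xL$. A value slightly above $\max(p,1/(cL))$ will do.

Call column $i$ *heavy* if $X^1_i\ne0$ and $|A_{0,i}|\ge xm$. The number of heavy columns is binomial, and its mean tends to infinity by (1).

Condition on a heavy column $i$. The trace $A_{0,i}$ is disjoint from one of the traces of $X^1$ in the other columns with probability at most $nq^{xm}=o(1)$. By Markov's inequality, whp some heavy column has no such conflict. Changing $X^1$ to $0$ in that column gives a fixed point. It is spurious, because whp no two stored vectors are at distance one. ■

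**Proof of Theorem 3(ii).** Call a neuron *light* if its trace has fewer than $s=\lceil(p-\eta)m\rceil$ elements. The expected number of light neurons is $O(n^{1-\theta})$.

Two non-light neurons in different columns are neighbors with conditional probability at most $\binom{m-s}s/\binom ms$. By Stirling's formula, the exponential decay rate of this ratio in $m$ tends to $\varphi(p)$ as $\eta\to0$. Since $c\varphi(p)>1$, a small $\eta$ makes the ratio at most $n^{-1-\theta}$.

Discard every column that contains a light neuron, or an endpoint of a neighbor pair of non-light neurons in different columns. Whp $o(n)$ columns are discarded. Every choice of one neuron from each remaining column is independent, and so extends to a fixed point. Different choices give different fixed points. By Hoeffding's inequality, all but a vanishing fraction of the choices agree with each stored vector in at most $pn+n^{2/3}$ columns. ■

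### 6.3 Proofs of Section 4

**Proof of Theorem 5.** The neighbors of a typical neuron have traces of size about $pqm$. We first recover the traces of a sample of neurons of this size, and then use them to decode the other neurons.

Put $s=\lfloor pqm\rfloor$ and $b=s/m\le1/4$. Let $\Omega$ be layer $s$. For any set $A$,

$$\pi(\mathcal N(A)\cap\Omega)=\binom{m-|A|}{s}p^sq^{m-s}=q^{|A|}\Pr[\operatorname{Bin}(m-|A|,p)=s].$$

This decreases with $|A|$. At $|A|=\lfloor(p+\eta)m\rfloor$, its exponential decay rate in $m$ tends to $pL$ as $\eta\to0$. Since $cpL<1$, we can fix $\eta,\delta>0$ such that $n_0=\lfloor n^{1-\eta}\rfloor$ satisfies

$$n_0\,\pi(\mathcal N(A)\cap\Omega)\ge2n^\delta\qquad\text{whenever }|A|\le(p+\eta)m. \tag{3}$$

*Step 1: finding the sample.* Set aside two groups of $n_0$ columns, and let $n_1=n-2n_0$. Let $U$ and $V$ consist of the neurons $(0,i)$, in the first and second group respectively, whose traces lie in $\Omega$.

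A neuron with trace $A$ in either group has $\operatorname{Bin}(n_1,q^{|A|})$ neighbors among the neurons $(0,j)$ of the remaining columns. The number $n_1q^s$ is at least a positive power of $n$. By Chernoff's bound, whp the members of $U$ and $V$ are exactly those candidates whose count lies between $n_1q^{s+1/2}$ and $n_1q^{s-1/2}$. We may therefore analyze the algorithm as if $U$ and $V$ were given.

Whp $|U|,|V|\ge n_0w_s/2$. Condition on such $U$ and $V$. Their traces $A_u,A_v$ are independent and uniform on $\Omega$. By (3), Chernoff's bound and a union bound over the $2^m=n^{O(1)}$ sets, the following holds with probability $1-e^{-n^{\Omega(1)}}$.

> (∗) For each $A$ with $|A|\le(p+\eta)m$, the number of $u\in U$ with $A_u\cap A=\emptyset$ is within ten percent of its expectation. For each $\mu\notin A$, at least a fraction $0.8b$ of these traces contain $\mu$.

*Step 2: finding intersection sizes.* Equip $L^2(\Omega)$ with the uniform probability measure. Put $\rho=\binom{m-s}s/\binom ms$. By (3), $\rho|U|$ and $\rho|V|$ are at least $n^\delta$. Define

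$$k_A(B)=\rho^{-1}1[A\cap B=\emptyset],\qquad Kf(A)=\langle k_A,f\rangle .$$

Define $\Phi:L^2(\Omega)\to\mathbb R^U$ by $(\Phi f)_u=f(A_u)/\sqrt{|U|}$, and put $\Psi=\Phi K$. The weights between $U$ and $V$ determine the matrix

$$M=\frac1{|V|}\sum_{v\in V}(\Phi k_{A_v})(\Phi k_{A_v})^* .$$

The operator $\Psi^*\Psi$ is the average of the $k_{A_u}k_{A_u}^*$. Its mean is $K^2$, and $\|k_A\|^2=1/\rho$. Given the traces in $U$, the mean of $M$ is $\Psi\Psi^*$, and (∗) gives $\|\Phi k_B\|^2\le2/\rho$ for every $B\in\Omega$. Apply Fact 5 twice, with $t=n^{-\delta/3}$. With probability $1-e^{-n^{\Omega(1)}}$,

$$\|\Psi^*\Psi-K^2\|\le t,\qquad\|M-\Psi\Psi^*\|\le t. \tag{4}$$

Put $r=s/(m-s)$. By Fact 4, the top $m$ eigenvalues of $K^2$ lie in $[r^2,1]$, and the rest are at most $r^4$. The projection $P$ onto the top $m$ eigenvectors has range $\operatorname{span}(\chi_1,\dots,\chi_m)$.

Take the circle in the complex plane with diameter $[(r^2+r^4)/2,\,2]$, and define

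$$F_j(X)=\frac1{2\pi i}\oint\zeta^{-j}(\zeta-X)^{-1}\,d\zeta\qquad(j=0,1).$$

The operators $\Psi^*\Psi$ and $\Psi\Psi^*$ have the same nonzero eigenvalues. So all four operators in (4) have exactly $m$ eigenvalues inside the circle, and their spectra stay a constant distance from it. For each of them, $F_0$ is the projection onto the top $m$ eigenvectors, and $F_1$ is the inverse on that space and zero on its complement. By the resolvent identity, a perturbation of norm $t$ changes $F_j$ by $O(t)$. Thus, in operator norm,

$$F_0(M)=F_0(\Psi\Psi^*)+O(t)=\Psi F_1(\Psi^*\Psi)\Psi^*+O(t)=\Phi P\Phi^*+O(t). \tag{5}$$

Let $y_A$ be the incidence vector of $A$, and put $b'=s(s-1)/(m(m-1))$. Then $\Gamma=\mathbb Ey_Ay_A^T=(b-b')I+b'\mathbf 1\mathbf 1^T$, so

$$|U|\,(\Phi P\Phi^*)_{uu'}=y_{A_u}^T\Gamma^{-1}y_{A_{u'}}=\frac{|A_u\cap A_{u'}|}{b-b'}+a,$$

where $a$ is a known function of $m$ and $s$.

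The difference $F_0(M)-\Phi P\Phi^*$ has rank at most $2m$. By (5), its squared Frobenius norm is $O(mt^2)$. Solving the last display with $F_0(M)$ in place of $\Phi P\Phi^*$, and rounding, therefore gives $|A_u\cap A_{u'}|$ for all but an $O(mt^2)$ fraction of the pairs. By exchangeability, each given pair $u\ne u'$ is wrong with probability $O(n^{-\delta/2})$. The diagonal values are known to be $s$.

*Step 3: finding the traces in $U$.* We need an elementary claim.

**Claim:** There is a constant $\varepsilon_0>0$ with the following properties. Let $f(A)=\sum_{\mu\in A}a_\mu$, with $A$ uniform on $\Omega$. If some coefficient is nonzero, then $\Pr[f\ne0]\ge\varepsilon_0$. If $f$ is none of $0,1,\chi_\mu,1-\chi_\mu$, then $\Pr[f\notin\{0,1\}]\ge\varepsilon_0$.

**Proof:** With probability bounded away from zero, $A$ contains exactly one element from each of one or two prescribed disjoint pairs. Given the rest of $A$, the choices within the pairs are equally likely.

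If two coefficients differ, the two choices in that pair give different values of $f$. If all coefficients are equal and nonzero, $f$ is a nonzero constant. This proves the first statement.

If two disjoint pairs each have unequal coefficients, their four choices give at least three values of $f$, and one lies outside $\{0,1\}$. Otherwise all but at most one of the coefficients are equal, so $f$ is a constant plus a multiple of some $\chi_\mu$. Each of its values then has probability at least $b$. This proves the second statement. ■

Let $Y$ be the matrix whose rows are the incidence vectors of the first $2m^2$ traces in $U$. By Step 2, whp we know $YY^T$ exactly, and hence the column space of $Y$.

While the rank is below $m$, the Claim shows that each new row increases it with probability at least $\varepsilon_0$. So whp the first $m^2$ rows have rank $m$. At most $2^m$ linear functions are then 0/1-valued on these rows. Any of them other than $0,1,\chi_\mu,1-\chi_\mu$ remains 0/1-valued on the next $m^2$ rows with probability at most $(1-\varepsilon_0)^{m^2}$.

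Thus whp the only 0/1 vectors in the column space are the two constant vectors, the columns of $Y$ and their complements. We list them by trying all $2^m=n^{O(1)}$ assignments to $m$ independent coordinates. Since $b\le1/4$, whp the columns of $Y$ are exactly the nonzero listed vectors with fewer than $m^2$ ones. This recovers $Y$ up to a permutation of $[m]$, which we now fix.

For each other $u\in U$, Step 2 supplies the vector $Yy_{A_u}$, with error probability $O(m^2n^{-\delta/2})$. Solving this linear system gives $A_u$. By Markov's inequality, whp all but an $n^{-\delta/3}$ fraction of the traces in $U$ are recovered correctly. Assign arbitrary sets when the system has no 0/1 solution.

*Step 4: decoding the remaining columns.* Let $v$ be a neuron outside the two groups. Declare that $\mu\in A_v$ if fewer than a fraction $b/2$ of its neighbors in $U$ have $\mu$ in their recovered trace.

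Condition on the contents of the two groups, and assume that (∗) and the conclusion of Step 3 hold. The trace $A_v$ is still distributed according to $\pi$, and $|A_v|\le(p+\eta)m$ with probability $1-O(n^{-\theta})$.

Given such a size, every $u\in U$ is a neighbor of $v$ with the same probability. By Markov's inequality and (∗), with probability $1-O(n^{-\delta/3})$ at most a fraction $b/4$ of these neighbors have an incorrectly recovered trace. The true fraction of neighbors containing $\mu$ is $0$ if $\mu\in A_v$, and at least $0.8b$ otherwise. So every declaration about $v$ is then correct.

A further application of Markov's inequality shows that whp all but $n^{1-\theta}$ columns, counting the two groups as errors, are recovered exactly. Every step takes polynomial time. In particular, the constant spectral gap allows $F_0(M)$ to be computed to any inverse polynomial accuracy.

Finally, when the algorithm succeeds, the stored vectors are determined by the weights, a permutation of $[m]$, and the positions and contents of $n^{1-\theta}$ columns. It fails with probability $o(1)$. The conditional entropy of the stored vectors given the weights is therefore $o(mn)$. As the weights are a function of those vectors, $H=(1-o(1))mn\log_2Q$. ■

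## 7 Conclusions

For fixed $Q$, the $O(n\log n)$ bound of [10] on the information stored from uniform random vectors has the right order, and Corollary 7 gives its constant. The saturation bound of [10] is also sharp to first order. Saturation, however, overstates the number of recoverable vectors by a factor greater than two. For $Q\ge3$ the network stores logarithmically many random vectors perfectly, which it cannot do for $Q=2$.

Two questions remain. The fixed points constructed just above $c_2$ may leave $o(n)$ columns empty, and we have not determined when a full $Q$-state vector far from all stored vectors first becomes a fixed point. Our proofs also keep $Q$ fixed, so they do not cover the recodings of [10] in which the block length grows with $n$.

## References

[1] N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing*, 26, 1997.

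[2] J. Balogh, T. Bohman, and D. Mubayi. Erdős–Ko–Rado in random hypergraphs. *Combinatorics, Probability and Computing*, 18, 2009.

[3] S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. In *Innovations in Theoretical Computer Science*, 2022.

[4] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28, 2008.

[5] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 2002.

[6] M.M. Gauy, H. Hàn, and I.C. Oliveira. Erdős–Ko–Rado for random hypergraphs: asymptotics and stability. *Combinatorics, Probability and Computing*, 26, 2017.

[7] V. Gripon and C. Berrou. Sparse neural networks with large learning diversity. *IEEE Transactions on Neural Networks*, 22, 2011.

[8] V. Gripon, J. Heusel, M. Löwe, and F. Vermet. A comparative study of sparse associative memories. arXiv:1512.08892, 2015.

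[9] J. Heusel, M. Löwe, and F. Vermet. On the capacity of a new model of associative memory based on neural cliques. arXiv:1411.1224, 2014.

[10] A. Jagota, G. Narasimhan, and K.W. Regan. Information capacity of binary weights associative memories. *Neurocomputing*, 19(1–3):35–58, 1998.

[11] J. Jendrej, K. Oleszkiewicz, and J.O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing*, 11, 2015.

[12] D.J. Kleitman and K.J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] M. Slawski, M. Hein, and P. Lutsik. Matrix factorization with binary components. In *Advances in Neural Information Processing Systems*, 2013.

[16] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
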